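# Concentration of a Gaussian pump conditioned on large amplification with diffraction

Claude

*Autonomous unpublished manuscript*

## Introduction

The field of a spatially smoothed laser beam is commonly modelled by a Gaussian random field $S$, called the pump. Rose and DuBois [1] described the wave that it amplifies in a plasma by

$$\partial_z\psi=\beta\Delta\psi+g|S(x,z)|^2\psi,\qquad \psi(x,0)=1,\qquad 0\le z\le L,\tag{1}$$

with $\beta=i/2m$ and a real mass $m$. Taking $\beta>0$ replaces diffraction by diffusion. The moments of the intensity $U=|\psi(0,L)|^2$ diverge at a finite coupling $g$, and one would like to know which realizations of the pump are responsible.

When $\beta=0$, $\log U$ is a quadratic form of $S$. Conditioned on a large value of that form, the pump concentrates on a fundamental eigenspace [2]. Sharma [3] and Mounaix [4] extended this to general quadratic forms of vector fields. With diffraction, $\log U$ is not quadratic, and contributions from different paths can cancel.

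Three earlier works are closest to ours.

- Mounaix, Collet and Lebowitz [5] found the critical coupling for pumps with finitely many modes. They asked for an extension to infinitely many.
- Mounaix [6] carried out a formal saddle-point analysis, again with finitely many modes. It predicts that the pump concentrates on a filament, or *instanton*, and that $U$ has a power-law tail with an undetermined slower factor.
- For diffusion, Mounaix [7] asked whether the mean remains finite at the critical coupling, which makes the transition to intermittency discontinuous. He proved this for a model with absorbers and left the original equation on the line open.

We study smooth, transversally homogeneous pumps with any number of modes, on a torus of dimension at most three. Proposition 1 proves the power law and the concentration on instantons. It uses one deterministic growth estimate, which is published in [5] for every mass and which we prove independently in three cases.

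The main result is Proposition 2. It holds for every mass, provided that each instanton has a single nondegenerate ridge. It gives

$$\mathbb P(U>u)=u^{-\alpha}\exp\big(-(\kappa+o(1))\sqrt{\log u}\big)$$

with an explicit $\kappa>0$, and it shows that propagation selects among the instantons. Proposition 3 shows, under a weaker hypothesis, that the moments are finite at their critical couplings. A factor of the same stretched-exponential type appeared in a Gaussian path-integral approximation of one example in [8].

Section 1 states these results. Sections 2 and 3 verify their hypotheses for laser beams in short slabs and for positively correlated pumps in slabs of any length. Section 3 also settles the question on the line left open in [7], for the class of pumps considered there. The proofs of Propositions 1 to 3 are in Appendices A to C, and the deterministic calculation behind them is in Appendix D.

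## Abstract

We study a Schrödinger amplifier on a torus of dimension at most three, driven by the squared modulus of a smooth homogeneous Gaussian field. Using a deterministic growth estimate of Mounaix, Collet and Lebowitz, which we reprove for almost every real mass, we show that the intensity has a power-law tail and that the conditioned field concentrates on instantons. If every instanton has a single nondegenerate ridge, we determine for every mass the constant in the correction $\exp(-\kappa\sqrt{\log u})$. Only the instantons that minimize a diffraction loss and end at the observation point then survive. If every instanton has one cross-section with a single nondegenerate maximum, the moments remain finite at the critical coupling.

## 1 Definitions and propositions

### 1.1 The Gaussian pump

Let $\Lambda=\mathbb R^d/\mathbb Z^d$ with $1\le d\le3$, and let $D=\Lambda\times[0,L]$. We write $|x|$ for the distance to $0$ in $\Lambda$ and $\|\cdot\|$ for the $L^2$ norm. The norm and distance of $C^k(D)$ are $|\cdot|_k$ and $\operatorname{dist}_k$. Throughout, $g>0$, $\operatorname{Re}\beta\ge0$ and $\beta\ne0$. Square roots are principal.

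The pump $S:D\to\mathbb C$ is a nonzero centred Gaussian field with $C^\infty$ realizations. Its law is invariant under translations of $x$. It may be real, or circular (invariant under multiplication by $e^{i\theta}$), or neither.

For a deterministic field $h$, let $\psi_h$ be the solution of (1) with $g|S|^2$ replaced by $|h|^2$.

### 1.2 Karhunen–Loève expansion and instantons

Write $S=\sum_n\xi_ne_n$, where the $\xi_n$ are independent real variables with density $\pi^{-1/2}e^{-\xi^2}$. The $e_n$ form an orthonormal basis of the real Cameron–Martin space $H$, whose unit ball is compact in every $C^k(D)$. Define

$$N(h)^2=\int_0^L\max_x|h(x,z)|^2dz,\qquad \mu=\max_{\|h\|_H\le1}N(h)^2,\qquad \alpha=\frac1{2g\mu}.$$

The *instantons* are the fields attaining this maximum. They have unit norm in $H$ and form a set $\mathcal I$ that is compact in every $C^k(D)$.

The quantity $N(h)^2$ is the supremum of $\int|h(\gamma(z),z)|^2dz$ over continuous paths $\gamma$. For a circular pump, $\mu$ is therefore the supremum over paths of the top covariance eigenvalue of $S(\gamma(z),z)$, as in [5, 6].

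### 1.3 Ridges

A field $h$ is *regular at $z$* if $|h(\cdot,z)|^2$ attains its maximum at a single point $\gamma_h(z)$ and the matrix

$$Q_h(z)=-\nabla_x^2|h|^2(\gamma_h(z),z)$$

is positive definite. This is an open condition on $(h,z)\in C^3(D)\times[0,L]$, and $\gamma_h(z)$ and $Q_h(z)$ depend continuously on $(h,z)$.

The field is *regular* if it is regular at every $z$. We then put

$$\Omega(h)=\int_0^L\operatorname{tr}Q_h(z)^{1/2}\,dz .$$

### 1.4 The problem

Let $\mathbb P_u$ be the probability conditioned on $U>u$. We seek the asymptotics of $\mathbb P(U>u)$ as $u\to\infty$, and the behaviour under $\mathbb P_u$ of

$$S_u=S/\sqrt{\alpha\log u}.$$

### 1.5 Proposition 1

Consider the deterministic growth condition

$$\limsup_{r\to\infty}r^{-2}\log\|\psi_{rf}(L)\|=\mu\quad\text{for some }f\in\mathcal I.\tag{2}$$

*If (2) holds, then $\mathbb P(U>u)=u^{-\alpha+o(1)}$. Moreover, for every $k$ and $\delta>0$ there is $c>0$ such that, for large $u$,*

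$$\mathbb P_u\big(\operatorname{dist}_k(S_u,\mathcal I)\ge\delta\big)\le u^{-c}.$$

*Condition (2) holds in each of the following cases:*

- *(a) $\beta>0$;*
- *(b) $\beta=i/2m$, for Lebesgue almost every real $m$;*
- *(c) $\beta$ is arbitrary and some instanton is regular.*

Lemma 2 of [5], applied to a single smooth mode $h$, gives $\limsup_{r\to\infty}r^{-2}\log|\psi_{rh}(0,L)|=N(h)^2$ for every admissible $\beta$. By (A1) below this implies (2). With that lemma, Proposition 1 therefore holds for all our pumps and all masses. We do not reprove the lemma in full generality, and none of our proofs uses it.

### 1.6 Proposition 2

*Suppose that every instanton is regular, and let $\Omega_*=\min_{\mathcal I}\Omega$. Then, for every $\beta\neq0$ with $\operatorname{Re}\beta\ge0$,*

$$\mathbb P(U>u)=u^{-\alpha}\exp\big(-(\kappa+o(1))\sqrt{\log u}\big),\qquad \kappa=\frac{\alpha\,\Omega_*\operatorname{Re}\sqrt\beta}{\sqrt\mu}.$$

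*Moreover, $\mathbb P_u(\operatorname{dist}_k(S_u,\mathcal I_0)\ge\delta)\to0$ for every $k$ and $\delta>0$, where*

$$\mathcal I_0=\{f\in\mathcal I:\ \Omega(f)=\Omega_*,\ \gamma_f(L)=0\}.$$

For a real mass, $\operatorname{Re}\sqrt\beta=1/(2\sqrt{|m|})$. The instantons need not be isolated modulo symmetries.

### 1.7 Proposition 3

*Suppose that every instanton is regular at one or more values of $z$. Let $q>0$ and $g_q=1/(2q\mu)$. Then*

$$\mathbb E\sup_{0\le g\le g_q}U^q<\infty .$$

*Hence $\mathbb EU^q$ is finite and continuous in $g$ on the closed interval $[0,g_q]$. Under (2), it is infinite for every $g>g_q$.*

For $\beta=0$, by contrast, $\mathbb EU^q$ is a negative power of a Fredholm determinant, and it tends to infinity as $g$ increases to its critical value.

## 2 Application: laser beams in a short slab

Consider the beamlet model

$$S(x,z)=\sum_{k\in\mathbb Z^d}s_k\sqrt{\sigma_k}\,e^{2\pi ik\cdot x+ia|k|^2z},\qquad \Gamma(x,z)=\sum_k\sigma_ke^{2\pi ik\cdot x+ia|k|^2z}.$$

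Here $a$ is real and the $s_k$ are independent standard circular Gaussians. The weights $\sigma_k\ge0$ decrease faster than every power and sum to one. Assume that the differences of the wave vectors with $\sigma_k>0$ generate $\mathbb Z^d$. Then

$$|\Gamma(x,0)|^2=\sum_{k,l}\sigma_k\sigma_l\cos 2\pi(k-l)\cdot x$$

has a single maximum, at $x=0$, and it is nondegenerate.

We claim that all instantons are regular when $L$ is small. The space $H$ does not depend on $L$. Let $L_n\to0$, and let $f_n$ be an instanton for the length $L_n$. Along a subsequence, $f_n\to f$ in $C^3(\Lambda\times[0,1])$ with $\|f\|_H\le1$.

Comparing $f_n$ with the unit vector $\Gamma$ gives $\max_x|f(x,0)|\ge1$. Equality then holds in the Cauchy–Schwarz inequality, so $f=e^{i\theta}\Gamma(x-x_0,z)$. This field is regular at $z=0$. By openness, $f_n$ is regular on $[0,L_n]$ for large $n$, which proves the claim.

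Thus there is $L_0>0$, independent of $m$ and $g$, such that Propositions 1 to 3 all apply for $L<L_0$. As $L\to0$ the instantons approach translates of the covariance function, which is the classical profile of a high peak [9].

## 3 Application: positively correlated pumps

Write $\Gamma(x-x',z,z')=\mathbb E\,S(x,z)\overline{S(x',z')}$, and assume that for some $c_0>0$

$$\Gamma(0,z,z')>0,\qquad |\Gamma(x,z,z')|\le\big(1-c_0\min(|x|^2,1)\big)\Gamma(0,z,z').\tag{3}$$

For a measurable path $\gamma$, let $K_\gamma$ be the operator on $L^2(0,L)$ with kernel $\Gamma(\gamma(z)-\gamma(z'),z,z')$. By Jentzsch's theorem, the top eigenvalue $\mu_1$ of $K_0$ is simple, and its unit eigenfunction $\phi_1$ is continuous and strictly positive. We first show that

$$\mu_1-\|K_\gamma\|\ge cX(\gamma)^2,\qquad X(\gamma)=\iint\min\big(|\gamma(z)-\gamma(z')|^2,1\big)\,dz\,dz'.\tag{4}$$

Let $E$ be the operator whose kernel is the integrand of $X$. Let $\phi$ be the modulus of a top unit eigenfunction of $K_\gamma$, and put $\eta=\mu_1-\|K_\gamma\|$. By (3),

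$$\eta\ge\big(\mu_1-\langle\phi,K_0\phi\rangle\big)+c\langle\phi,E\phi\rangle ,$$

and both terms are nonnegative. The spectral gap of $K_0$ gives $\|\phi-\phi_1\|^2\le C\eta$. Hence $X\le C\langle\phi_1,E\phi_1\rangle\le C\sqrt\eta$, which is (4).

### 3.1 The filament for any length

Let $S$ be a circular pump satisfying (3). The map $h\mapsto h(\gamma(\cdot),\cdot)$ from $H$ to $L^2(0,L)$, composed with its adjoint, is $K_\gamma$.

Apply (4) to a measurable path of maxima of an instanton. It follows that $\mu=\mu_1$ and that this path is almost everywhere constant. The instantons are therefore the fields $e^{i\theta}f_0(x-x_0,z)$, where

$$f_0(x,z)=\mu_1^{-1/2}\int_0^L\Gamma(x,z,z')\phi_1(z')\,dz'.$$

They are regular, because $|f_0(x,z)|\le(1-c_0|x|^2)f_0(0,z)$.

Proposition 2 thus applies for every $L$ and every mass. Up to a phase, the conditioned pump $S_u$ converges in probability to the single profile $f_0$, with all its derivatives. This is the profile predicted in [6].

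If $\Gamma=\Gamma_\perp(x)\Gamma_\parallel(z,z')$ with $\Gamma_\perp(0)=1$, and $\Sigma=-\nabla^2|\Gamma_\perp|^2(0)$, then

$$\kappa=\alpha\operatorname{Re}\sqrt\beta\ \operatorname{tr}\Sigma^{1/2}\int_0^L\phi_1(z)\,dz .$$

### 3.2 Diffusion in the whole space

*Let $S$ be a continuous, real, centred Gaussian field on $\mathbb R^d\times[0,L]$, homogeneous in $x$ and satisfying (3). Let $\beta>0$. Then the Feynman–Kac solution of (1) satisfies $\mathbb E\psi(0,L)<\infty$ at $g=1/(2\mu_1)$.*

The pumps of [7] satisfy (3), and $1/(2\mu_1)$ is their critical coupling. The transition is therefore discontinuous without the absorbers used there.

*Proof.* The derivation of (4) applies unchanged on $\mathbb R^d$. Let $B$ be the Brownian path in the Feynman–Kac formula. Averaging over $S$ first gives

$$\mathbb E\psi(0,L)=\mathbb E\det(1-K_B/\mu_1)^{-1/2}.$$

Since $\operatorname{tr}K_B=\operatorname{tr}K_0$, at most $n_0=2\operatorname{tr}K_0/\mu_1$ eigenvalues exceed $\mu_1/2$. The remaining ones contribute a bounded factor. By (4), the integrand is at most $CX(B)^{-n_0}$.

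Divide $[0,L]$ into $n$ equal intervals, and let $X_j$ be the part of $X(B)$ with both times in the $j$th interval. These variables are independent. Jensen's inequality and the bound $\mathbb E|B_z-B_{z'}|^{-1/2}\le C|z-z'|^{-1/4}$ give $\mathbb EX_j^{-1/4}<\infty$. Hence $\mathbb EX^{-n/4}\le\prod_j\mathbb EX_j^{-1/4}<\infty$ for every $n$. ∎

## 4 Conclusions and perspectives

Large amplification is governed by two variational problems. At order $\log u$, the pump maximizes the gain collected along its line of maxima. For regular instantons, at order $\sqrt{\log u}$, it then minimizes the loss caused by confining the wave to that line. This loss keeps the moments finite at the critical coupling.

We have not shown that the instantons of the beamlet model remain regular in long slabs. Nor have we treated diffraction in the whole space. If a ridge jumps, we expect an additional tunnelling term in $\kappa$.

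## A Proof of proposition 1

Replacing $S$ by $\sqrt g\,S$, we take $g=1$ in all the appendices. Put

$$t=\tfrac12\log u,\qquad \lambda=\rho^2=t/\mu,\qquad Y(h)=\log\|\psi_h(L)\|,\qquad Z(h)=\log|\psi_h(0,L)|.$$

Then $S_u=S/\rho$, $u^{-\alpha}=e^{-\lambda}$ and $\{U>u\}=\{Z(S)>t\}$. Inside probabilities we abbreviate $Y(S)$ and $Z(S)$ to $Y$ and $Z$.

We use three facts about Gaussian measures [10, 11].

- **(G1)** Neighbourhoods of $0$ in $C^k$ have positive probability. For closed $F\subset C^k$, $\limsup_{\rho\to\infty}\rho^{-2}\log\mathbb P(S/\rho\in F)\le-\inf_F\|h\|_H^2$.
- **(G2)** (Cameron–Martin.) If $f\in H$ is a unit vector and $\xi_f(S)$ is the coordinate of $S$ along $f$, then $\mathbb P(S\in E)=\mathbb E\big[1_E(S+rf)e^{-r^2-2r\xi_f(S)}\big]$ for real $r$.
- **(G3)** (Talagrand.) A centred Gaussian vector in a separable Banach space, with weak variance $\sigma^2$, has norm larger than $r$ with probability at most $\exp(-r^2/2\sigma^2+o(r))$. For the norm $N$ one has $2\sigma^2=\mu$.

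For an instanton $f$, the Hahn–Banach theorem gives a real linear functional on $C(D)$ that is bounded by $N/\sqrt\mu$ and equals $1$ at $f$. On $H$ it has norm one, so it equals $\langle\cdot,f\rangle_H$. We use this functional as $\xi_f$.

For a complex potential $V$, the energy estimate bounds the propagator in $L^2$ by $\exp\int\max_x\operatorname{Re}V\,dz$. Differentiating the equation twice gives $\|\psi_h(L)\|_{H^2}\le C(1+|h|_2)^4e^{N(h)^2}$. For $d\le3$ we have Agmon's inequality $\|\varphi\|_\infty\le C\|\varphi\|^{1/4}\|\varphi\|_{H^2}^{3/4}$. Therefore

$$Y(h)\le N(h)^2,\qquad \log\|\psi_h(L)\|_\infty\le\tfrac14Y(h)+\tfrac34N(h)^2+C\log(2+|h|_2).\tag{A1}$$

### A.1 The upper bound

Fix $k\ge3$ and $\delta>0$. For $0<\eta<1$, the set

$$F=\{sh:\ s\ge1,\ N(h)^2\ge(1-\eta)\mu,\ \operatorname{dist}_k(h,\mathcal I)\ge\delta\}$$

is closed in $C^k$. For small $\eta$ we have $\inf_F\|h\|_H>1$. Otherwise compactness would produce an instanton at distance at least $\delta$ from $\mathcal I$.

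With such an $\eta$ and a large constant $K$, define

$$\mathcal G=\{h:\ h/\rho\notin F,\ |h|_k<K\rho,\ N(h)^2<(1+\delta)t\}.$$

This set is stable under multiplication by numbers in $[0,1]$. By (G1) and (A1), for large $t$,

$$\mathbb P(S\notin\mathcal G)\le e^{-(1+c)\lambda},\tag{A2}$$

$$h\in\mathcal G,\ \max(Y(h),Z(h))>t\ \Longrightarrow\ N(h)^2>t-C\log t\ \text{ and }\ \operatorname{dist}_k(h/\rho,\mathcal I)<\delta.\tag{A3}$$

With (G3), these give $\mathbb P(Z>t)\le e^{-\lambda+o(\lambda)}$. They also give the concentration statement, once the matching lower bound is known.

### A.2 The lower bound

Condition (2) concerns a single ray and a sequence of amplitudes. We must show that the fluctuations of $S$ do not destroy this growth by interference.

Take $f$ as in (2). For $h\in C(D)$ and $\operatorname{Re}\zeta>0$, let $\Psi_{h,\zeta}$ be the solution at $z=L$ for the complex potential

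$$\zeta|f|^2+2\sqrt\zeta\,\operatorname{Re}(f\bar h)+|h|^2 .$$

For $\zeta>0$ this potential is $|\sqrt\zeta f+h|^2$. The solution is holomorphic in $\zeta$, so

$$v_h(\zeta)=\log\|\Psi_{h,\zeta}\|-\operatorname{Re}\big[(\sqrt{\mu\zeta}+N(h))^2\big]$$

is subharmonic. The energy estimate and the Cauchy–Schwarz inequality give $v_h\le0$.

Put $\theta(h)=\sup_\zeta v_h(\zeta)/\operatorname{Re}\zeta$. As a supremum of continuous functions, $\theta$ is lower semicontinuous on $C(D)$. By (2), $\theta(0)=0$. For $0<\varepsilon<\mu$ there is therefore a neighbourhood $O$ of $0$ on which $\theta>-\varepsilon$ and $|\xi_f|<1$.

We now apply the Ahlfors–Heins theorem [12]. It states that if $v\le0$ is subharmonic in the right half-plane, then $v(\zeta)/\zeta\to\sup(v/\operatorname{Re}\zeta)$ as $\zeta\to+\infty$ outside a set of finite logarithmic measure.

Let $R=t/(\mu-\varepsilon)$. For each $h\in O$, the theorem shows that

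$$Y(\sqrt\zeta f+h)>(\mu-\varepsilon)\zeta\ge t$$

for a proportion of $\zeta\in[R,(1+\varepsilon)R]$ that tends to one. On the other hand, (G2) gives for every $\zeta>0$

$$\mathbb P(Y>t)\ge e^{-\zeta-2\sqrt\zeta}\ \mathbb P\big(S\in O,\ Y(\sqrt\zeta f+S)>t\big).$$

By dominated convergence, the average of the last probability over $[R,(1+\varepsilon)R]$ tends to $\mathbb P(S\in O)>0$. Since $\varepsilon$ is arbitrary, $\mathbb P(Y>t)\ge e^{-\lambda+o(\lambda)}$.

By homogeneity, $\mathbb P(Z>t)$ is the expected volume of $\{x:|\psi_S(x,L)|>e^t\}$. When $Y>t+1$, this set carries at least half of $\|\psi_S(L)\|^2$. Hence

$$\mathbb P(Z>t)\ge\tfrac12\,\mathbb E\Big[1_{\{Y>t+1\}}\frac{\|\psi_S(L)\|^2}{\|\psi_S(L)\|_\infty^2}\Big].\tag{A4}$$

If $S\in\mathcal G$ and $Y>t+1$, the ratio is at least $e^{-3\delta t}$ by (A1). Using (A2) and letting $\delta\to0$ gives $\mathbb P(Z>t)\ge e^{-\lambda+o(\lambda)}$.

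### A.3 The growth condition

Case (a) follows from the Feynman–Kac formula. Indeed, Brownian motion with a uniform starting point gives positive probability to every neighbourhood of every continuous path, so $Y(rf)/r^2\to N(f)^2$.

For (b), write $Y_\beta$ to display the parameter. By the Dyson series and the energy estimate, $\beta\mapsto\psi_{rf}(L)\in L^2$ is bounded and continuous for $\operatorname{Re}\beta\ge0$, and holomorphic in the interior. The Poisson inequality gives

$$0\le\int_{\mathbb R}\Big(\mu-\frac{Y_{ib}(rf)}{r^2}\Big)\frac{db}{\pi(1+b^2)}\le\mu-\frac{Y_1(rf)}{r^2}\longrightarrow0 .$$

The integrand is nonnegative. Along a sequence $r\to\infty$, it therefore tends to zero for almost every $b$.

Case (c) follows from part (i) of the lemma below. ∎

## B Proof of proposition 2

### B.1 Amplification along a ridge

Put $W_h=\max_x|h|^2-|h|^2$. Let $J\subset[0,L]$ be a closed interval of positive length. A family $\mathcal K$ of smooth fields is *uniformly regular on $J$* if it is bounded in $C^3$ and, for some $c>0$,

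$$W_h(x,z)\ge c|x-\gamma_h(z)|^2\qquad(h\in\mathcal K,\ z\in J).$$

The smooth fields in a small $C^3$ neighbourhood of a compact set of fields regular on $J$ form such a family. Define

$$\omega_J(h)=\operatorname{Re}\sqrt{\beta/2}\int_J\operatorname{tr}Q_h^{1/2}dz,\qquad \omega=\omega_{[0,L]}.$$

**Lemma.** *Let $\mathcal K$ be uniformly regular on $J$, and write $\psi=\psi_{\sqrt\lambda h}$. The following hold for large $\lambda$, uniformly in $h\in\mathcal K$.*

*(i) $Y(\sqrt\lambda h)\le\lambda N(h)^2-\sqrt\lambda\,(\omega_J(h)+o(1))$, with equality if $J=[0,L]$.*

*If $J=[0,L]$, then also:*

*(ii) The derivative of $Y$ at $\sqrt\lambda h$ in a direction $v$ has modulus at most $C\sqrt\lambda\,|v|_0$.*

*(iii) $\|\psi(L)\|_\infty\le\lambda^2\|\psi(L)\|$.*

*(iv) For every $p$ there is $k$ with the following property. If $\mathcal K$ is bounded in $C^k$ and $\delta>0$ is fixed, then $|\psi(x,L)|\le\lambda^{-p}\|\psi(L)\|$ whenever $|x-\gamma_h(L)|\ge\delta$.*

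The lemma is proved in Appendix D. In this appendix we apply it to a small neighbourhood of $\mathcal I$, and we put $\omega_*=\min_{\mathcal I}\omega$.

### B.2 The tail

If $S\in\mathcal G$ and $Z>t$, then (A3), (i) and (iii) give

$$N(S)^2>t+\rho\big(\omega(S/\rho)-o(1)\big).\tag{B1}$$

For fixed $a$, (G3) gives

$$\mathbb P\big(N(S)^2>t+a\rho\big)\le\exp\big(-\lambda-a\rho/\mu+o(\rho)\big).\tag{B2}$$

Let $\delta\to0$ in the definition of $\mathcal G$. By continuity of $\omega$, we obtain $\mathbb P(Z>t)\le\exp(-\lambda-\omega_*\rho/\mu+o(\rho))$.

For the lower bound, take $f\in\mathcal I$ with $\omega(f)=\omega_*$, and define $r>0$ by $\mu r^2=t+(\omega_*+\varepsilon)\rho$. For large $K$, the event $\{0\le\xi_f(S)\le\varepsilon,\ |S|_3\le K\}$ has positive probability. On this event,

$$N(rf+S)\ge\sqrt\mu\,\xi_f(rf+S)\ge\sqrt\mu\,r,$$

and $(rf+S)/\rho\to f$ uniformly in $C^3$. By (i), $Y(rf+S)>t+1$ for large $t$. Then (G2) gives $\mathbb P(Y>t+1)\ge ce^{-r^2-2\varepsilon r}$.

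Finally, (A2)–(A4) and (iii) give

$$\mathbb P(Z>t)\ge\tfrac13\lambda^{-4}\,\mathbb P(Y>t+1).\tag{B3}$$

Letting $\varepsilon\to0$ proves the tail formula, since $\omega_*\rho/\mu=\kappa\sqrt{\log u}$. Comparing this formula with (B1) and (B2) also shows that $\omega(S/\rho)\to\omega_*$ in $\mathbb P_u$-probability.

### B.3 The end of the filament

Part (iv) of the lemma gains only powers of $\lambda$, which the tail formula does not resolve. We therefore compare nearby levels directly. We claim that there is $c_1>0$ such that, for each fixed $p>0$ and large $t$,

$$\mathbb P(Y>t+p\log\lambda)\le C\lambda^{-c_1p}\,\mathbb P(Y>t+1).\tag{B4}$$

Choose $\delta$ so small that the $2\delta$-neighbourhood $\mathcal K$ of $\mathcal I$ in $C^3$ is uniformly regular and $2\delta\sqrt{L/\mu}\le\frac12$. Cover $\mathcal I$ by finitely many $\delta$-balls with centres $f_i\in\mathcal I$, and put

$$E_i=\{h:\ Y(h)>t+p\log\lambda,\ \operatorname{dist}_3(h/\rho,\mathcal I)<\delta,\ |h/\rho-f_i|_3<2\delta\}.$$

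By (ii), the derivative of $Y$ along $f_i$ is bounded by $C_1\rho$ on $\rho\mathcal K$, where $C_1$ does not depend on $p$. Let $r=p\log\lambda/(2C_1\rho)$.

For $h\in E_i$, the segment from $h$ to $h-rf_i$ stays in $\rho\mathcal K$, so $Y(h-rf_i)>t+1$. We also have $\xi_{f_i}(h)\ge\rho/2$. Applying (G2) with the shift $-rf_i$ gives

$$\mathbb P(Y>t+1)\ge e^{-r^2+r\rho}\,\mathbb P(S\in E_i).$$

Summing over $i$ and using (A2) and (A3) proves (B4), with $c_1=1/(2C_1)$.

Now choose $p>4/c_1$, take $k$ from (iv), and define $\mathcal G$ with this $k$. Fix $\delta'>0$. If $S\in\mathcal G$, $Z>t$ and $|\gamma_S(L)|\ge\delta'$, then (iv) gives $Y>t+p\log\lambda$. By (B3) and (B4), this event has $\mathbb P_u$-probability tending to zero.

Under $\mathbb P_u$, the three quantities $\operatorname{dist}_k(S_u,\mathcal I)$, $\omega(S_u)-\omega_*$ and $\gamma_{S_u}(L)$ thus tend to zero in probability. Compactness of $\mathcal I$ gives the concentration on $\mathcal I_0$. ∎

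## C Proof of proposition 3

Rescale $S$ so that $g_q=1$, which gives $2qt=\lambda$. The couplings $g\le1$ then correspond to the pumps $\theta S$ with $0\le\theta\le1$.

Each instanton has a $C^3$ neighbourhood that is uniformly regular on some interval. Finitely many such neighbourhoods cover $\mathcal I$. By part (i) of the lemma, there are $c,\delta>0$ such that, for large $\rho$,

$$Y(\rho h)\le\lambda N(h)^2-4c\rho\quad\text{whenever }\operatorname{dist}_3(h,\mathcal I)<\delta .$$

Suppose that $S\in\mathcal G$ and $Z(\theta S)>t$ for some $\theta\le1$. Then $\theta S\in\mathcal G$, so (A3) and (A1) give $N(S)^2>t+c\rho-C\log\rho$. By (A2) and (G3),

$$\mathbb P\Big(\sup_{\theta\le1}Z(\theta S)>t\Big)\le e^{-2qt-c'\sqrt t}$$

for large $t$. This is integrable against $e^{2qt}dt$, which proves the moment bound.

Continuity in $g$ follows by dominated convergence. For $g>g_q$ we have $\alpha<q$, so under (2) the moment is infinite by Proposition 1. ∎

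## D Calculations for a ridge

We prove the lemma of Section B.1. All estimates are uniform in $h\in\mathcal K$, and we drop the subscript $h$. By the implicit function theorem, $\gamma$ and $Q$ are uniformly Lipschitz on $J$. The matrices $Q$ stay in a compact set of positive definite matrices.

Dividing $\psi$ by $\exp(\lambda\int_0^z\max_x|h|^2)$ gives the solution $\Phi$ of

$$\partial_z\Phi=\beta\Delta\Phi-\lambda W\Phi,\qquad\Phi(0)=1.$$

Its propagator $P(z',z)$ is a contraction. A solution $v$ of the same equation with an added source $F$ satisfies

$$\tfrac12\partial_z\|v\|^2+\operatorname{Re}\beta\,\|\nabla v\|^2+\lambda\|\sqrt W v\|^2=\operatorname{Re}\langle F,v\rangle.\tag{D1}$$

### D.1 The limiting oscillator

For $z\in J$, define an isometry $R_z:L^2(\Lambda)\to L^2(\mathbb R^d)$ by

$$R_z\varphi(y)=\lambda^{-d/8}\varphi\big(\gamma(z)+\lambda^{-1/4}y\big)$$

on the cube $|y_i|<\lambda^{1/4}/2$, and by zero outside it. In the time variable $s=\sqrt\lambda\,(z'-z)$, the equation becomes $\partial_sv=\beta\Delta v-wv$ with $w=\sqrt\lambda\,W$.

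For bounded $s$, the difference $w-\frac12y\cdot Q(z)y$ tends to zero locally uniformly. On the part $|y|\ge1$ of the cube,

$$w\ge c|y|^2,\qquad|\nabla w|\le C|y|,\qquad|\Delta w|\le C.\tag{D2}$$

Let $M_Q(s)$ be the contraction semigroup generated by the complex harmonic oscillator $\beta\Delta-\frac12y\cdot Qy$ (see [13]). By Mehler's formula, its kernel is the product, over the eigenvalues $q$ of $Q$, of

$$\Big(\frac a{2\pi\sinh2\nu s}\Big)^{1/2}\exp\Big(-\frac a4\big[(y+y')^2\tanh\nu s+(y-y')^2\coth\nu s\big]\Big).$$

Here $a=\sqrt{q/2\beta}$ and $\nu=\sqrt{\beta q/2}$, and both have positive real part. For large $s$ the kernel therefore has Gaussian decay, and $M_Q(s)$ is compact.

Put $\nu_Q=\sqrt{\beta/2}\operatorname{tr}Q^{1/2}$. Let $G_Q$ be the product of the Gaussians $e^{-ay^2/2}$, normalized in $L^2$. The formula shows that, as $s\to\infty$,

$$e^{s\nu_Q}M_Q(s)\varphi\longrightarrow G_Q\,\frac{\int G_Q\varphi}{\int G_Q^2}.\tag{D3}$$

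The convergence holds in operator norm, and also in $L^2$ for the constant function $\varphi=1$. Both are uniform in $Q$.

### D.2 Convergence over one step

Fix a large $T\ge1$. Divide $J$ into $n=\lfloor|J|\sqrt\lambda/T\rfloor$ equal steps, with endpoints $z_0<\dots<z_n$. Their rescaled length $T_\lambda$ satisfies $T_\lambda\ge T$ and $T_\lambda\to T$. Write $P_j=P(z_{j+1},z_j)$. We claim that

$$\big\|R_{z_j}P_j-M_{Q(z_j)}(T)R_{z_j}\big\|\longrightarrow0\tag{D4}$$

in operator norm, uniformly in $j$ and $h$.

Take any sequence of parameters with $\lambda\to\infty$ and of unit initial data. Let $v_l$ be the rescaled solutions. Along a subsequence, the matrices converge to some $Q$ and $v_l(0)\rightharpoonup\varphi$. Since $M_Q(T)$ is compact and norm-continuous in $Q$, it suffices to prove that $v_l(T_\lambda)\to M_Q(T)\varphi$ strongly along a further subsequence.

*Weak convergence.* The equation makes the $v_l$ equicontinuous as distributions. We may thus assume that $v_l(s)\rightharpoonup v(s)$ for all $s\le T$ and that $v_l(T_\lambda)\rightharpoonup v(T)$. The limit solves the oscillator equation weakly. The eigenfunctions of the oscillator span the polynomial multiples of $G_Q$, which are dense in $L^2$. Testing against them gives $v(s)=M_Q(s)\varphi$.

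*Tightness.* By (D1) and (D2), for $R\ge1$,

$$\int_0^T\!\!\int_{|y|\ge R}\big(|v_l|^2+|v|^2\big)\,dy\,ds\le CR^{-2}.\tag{D5}$$

*Local convergence.* Let $\chi_R=\chi(\cdot/R)$ be a smooth cutoff, equal to $1$ for $|y|\le R$ and to $0$ for $|y|\ge2R$. Put $r_l=\chi_R(v_l-v)$. For every $s$, both $r_l(s)$ and $yr_l(s)$ tend to zero in $H^{-1}$, and they are uniformly bounded in $L^2$.

If $\operatorname{Re}\beta>0$, then (D1) bounds $r_l$ in $L^2_sH^1$. Interpolation gives $r_l\to0$ in $L^2_sL^2$.

If $\beta=ib$, we use a commutator estimate of the kind familiar from local smoothing [14]. We have

$$\partial_sr_l=ib\Delta r_l+f_l,\qquad f_l=F_l+\operatorname{div}E_l,\qquad E_l=-2ib\,(v_l-v)\nabla\chi_R .$$

For fixed $R$, the term $F_l$ is bounded in $L^2$ and supported in $|y|\le2R$. By (D5), $\int_0^T\|E_l\|\,ds\le CR^{-2}$.

Let $B=-i\nabla(1-\Delta)^{-1}$. Since $[y,\Delta]=-2\nabla$,

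$$\partial_s\langle yr_l,Br_l\rangle=2b\big(\|r_l\|^2-\|r_l\|_{H^{-1}}^2\big)+\langle yf_l,Br_l\rangle+\langle yr_l,Bf_l\rangle .$$

The integrated identity is justified by inserting a smooth frequency cutoff in $B$ and then removing it.

Integrate over $[0,T]$. The boundary terms, the $H^{-1}$ term and the terms containing $F_l$ tend to zero. The terms containing $E_l$ are at most $CR\|E_l\|\|r_l\|$. Since $b\ne0$,

$$\limsup_l\int_0^T\|r_l\|^2ds\le C/R .$$

*Strong convergence.* In both cases, letting $R\to\infty$ and using (D5) gives $v_l\to v$ in $L^2((0,T)\times\mathbb R^d)$. Along a subsequence, for almost every $s<T$,

$$\limsup_l\|v_l(T_\lambda)\|\le\lim_l\|v_l(s)\|=\|v(s)\| .$$

Let $s\uparrow T$. Together with the weak convergence, this proves (D4).

### D.3 Iterating the steps

Write $G_j$ and $\nu_j$ for $G_Q$ and $\nu_Q$ at $Q=Q(z_j)$, and put

$$\ell_j(\varphi)=\int G_jR_{z_j}\varphi\Big/\int G_j^2 .$$

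Choose $C_0\ge1$, independent of $T$, that bounds all the numbers $|\int G_j^2|^{-1}$.

From $z_j$ to $z_{j+1}$, the centre moves by $O(\lambda^{-1/4})$ in the variable $y$, and $Q$ changes by $o(1)$. Let $0<\varepsilon\le1/(12C_0)$. By (D3) and (D4), for $T$ large and then $\lambda$ large,

$$\big\|e^{T_\lambda\nu_j}R_{z_{j+1}}P_j\varphi-\ell_j(\varphi)G_{j+1}\big\|\le\varepsilon\|\varphi\|\quad\text{for all }\varphi .$$

Call $\varphi$ *aligned* at $z_j$ if $0<\|\varphi\|\le4|\ell_j(\varphi)|$. Call it *well aligned* if this holds with $2$ in place of $4$. If $\varphi$ is aligned, the last estimate shows that $P_j\varphi$ is well aligned and that

$$\ell_{j+1}(P_j\varphi)=e^{-T_\lambda\nu_j}\ell_j(\varphi)(1+\eta_j),\qquad|\eta_j|\le4C_0\varepsilon.\tag{D6}$$

A well aligned vector realizes the operator norm up to a constant. The argument is borrowed from the theory of complex cones [15].

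Let $\varphi$ be well aligned at $z_j$, let $\|v\|=\|\varphi\|/(8C_0)$, and let $P=P(z_i,z_j)$ with $i>j$. The vector $\varphi+\zeta v$ is aligned for every complex $|\zeta|\le1$. Hence $\ell_i(P\varphi)+\zeta\ell_i(Pv)$ has no zero in the unit disc, and so $|\ell_i(Pv)|\le|\ell_i(P\varphi)|$. It follows that $\|P(\varphi+v)\|\le4C_0\|P\varphi\|$, and therefore

$$\|P(z_i,z_j)\|\le40C_0^2\,\|P(z_i,z_j)\varphi\|/\|\varphi\| .\tag{D7}$$

Apply (D6) and (D7) to the vector whose rescaling is $G_0$ restricted to the cube. The sum $\sum_jT_\lambda\operatorname{Re}\nu_j$ is $\sqrt\lambda$ times a Riemann sum for $\omega_J$. Thus

$$\log\|P(z_n,z_0)\|=-\sqrt\lambda\,\big(\omega_J+O(\varepsilon)+o(1)\big).$$

Since $\varepsilon$ is arbitrary and the evolution outside $J$ is contractive, this proves the inequality in (i).

### D.4 The initial condition

From now on $J=[0,L]$. We claim that, with $Q=Q(0)$,

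$$\lambda^{d/8}R_0\Phi(z_1)-M_Q(T)1\longrightarrow0\quad\text{in }L^2.\tag{D8}$$

On the rescaled torus, write $1=\chi_R+(1-\chi_R)$. By (D4), the first part evolves into $M_Q(T)\chi_R+o(1)$. Moreover $M_Q(T)\chi_R\to M_Q(T)1$ as $R\to\infty$.

Compare the evolution of the second part with $\Theta=(1-\chi_R)\exp(-\int_0^sw)$. This function solves the equation up to the source $-\beta\Delta\Theta$. By (D2),

$$|\Delta\Theta|\le C|y|^{-2}e^{-cs|y|^2}1_{\{|y|\ge R\}} .$$

Summing over dyadic shells gives $\int_0^{T_\lambda}\|\Delta\Theta\|\,ds\le CR^{d/2-4}$. Also $\|\Theta(T_\lambda)\|\to0$ as $R\to\infty$, uniformly in $\lambda$. Duhamel's formula now proves (D8).

By (D3) and (D8), if $T$ is large enough, $\Phi(z_1)$ is well aligned and $\|\Phi(z_1)\|\ge c\lambda^{-d/8}$. Iterating (D6) gives the equality in (i).

### D.5 Relative estimates

Fix $\varepsilon$ and $T$, and let $\tau\asymp\lambda^{-1/2}$ be the length of a step. Put $A_j=\|\Phi(z_j)\|$ for $j\ge1$, and $A_0=A_1$. Let $A(z)=A_j$ on $[z_j,z_{j+1})$, and $A(L)=A_n$.

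By (D6), consecutive $A_j$ are comparable. Then (D7) and contractivity give

$$\|P(z',z)\|\le C\frac{A(z')}{A(z)},\qquad \frac{\|\Phi(z)\|}{A(z)}\le\begin{cases}C\lambda^{d/8},&z<z_1,\\ C,&z\ge z_1.\end{cases}\tag{D9}$$

*Proof of (ii).* The first variation of the potential is at most $C\sqrt\lambda\,|v|_0$. By Duhamel's formula, the variation of $Y$ is at most this bound multiplied by

$$A(L)^{-1}\int_0^L\|P(L,z)\|\,\|\Phi(z)\|\,dz\le C(1+\lambda^{d/8-1/2})\le C .$$

*Proof of (iii).* Define

$$[F]=\max_jA_j^{-1}\Big(\tau^{-1}\int_{z_j}^{z_{j+1}}\|F\|^2dz\Big)^{1/2},\qquad \mathcal N(v)=\sup_z\frac{\|v(z)\|}{A(z)}+\lambda^{1/4}[\sqrt Wv].$$

Suppose that $v$ has source $F$ and $v(0)=0$. Duhamel's formula and (D9) bound the first term of $\mathcal N(v)$ by $C[F]$. Integrating (D1) over each step bounds the second. Thus $\mathcal N(v)\le C[F]$. In the same way, $\mathcal N(\Phi)\le C\lambda^{d/8}$.

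Let $n_k$ be the largest value of $\mathcal N$ on the spatial derivatives of $\Phi$ of order $k$. For $k\ge1$ these derivatives vanish at $z=0$. Differentiate the equation and use $|\nabla W|\le C\sqrt W$. If $\mathcal K$ is bounded in $C^k$, we get

$$n_k\le C\Big(\lambda^{3/4}n_{k-1}+\lambda\sum_{i\le k-2}n_i\Big).$$

By induction,

$$\|\Phi(z)\|_{H^k}\le C_k\lambda^{d/8+3k/4}A(z).\tag{D10}$$

For $k=2$ the exponent is at most $15/8$, so the Sobolev embedding gives (iii).

*Proof of (iv).* Choose cutoffs $\chi_0,\dots,\chi_k$ supported in $\{|x-\gamma(L)|>\delta/2\}$ and equal to $1$ on $\{|x-\gamma(L)|\ge\delta\}$. Require also that $\chi_i=1$ near the support of $\chi_{i+1}$.

During the last step, $W\ge c>0$ on these supports. Hence

$$\partial_z\|\chi_{i+1}\Phi\|\le-c\lambda\|\chi_{i+1}\Phi\|+C\|\chi_i\Phi\|_{H^1}.$$

Splitting frequencies at $\lambda^{7/8}$ and using (D10) gives

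$$\|\chi_i\Phi\|_{H^1}\le\lambda^{7/8}\|\chi_i\Phi\|+C\lambda^{2-k/8}A(L).$$

Let $m_i$ be the supremum of $\|\chi_i\Phi\|/A(L)$ over $[L-2^{-i}\tau,L]$. Then $m_0\le C$ and

$$m_{i+1}\le C\big(e^{-c\sqrt\lambda}+\lambda^{-1/8}m_i+\lambda^{1-k/8}\big).$$

Thus $m_k\le C\lambda^{1-k/8}$. Agmon's inequality and (D10) give $\|\chi_k\Phi(L)\|_\infty\le Cm_k^{1/4}\lambda^{3/2}A(L)$. Taking $k$ large proves (iv). ∎

## References

1. H. A. Rose and D. F. DuBois, Phys. Rev. Lett. 72 (1994), 2883.
2. Ph. Mounaix and L. Divol, Phys. Rev. Lett. 93 (2004), 185003; Ph. Mounaix and P. Collet, J. Stat. Phys. 143 (2011), 139–147.
3. G. Sharma, *Concentration properties of Gaussian random fields*, arXiv:1404.7424.
4. Ph. Mounaix, *Quasi-deterministic properties of random Gaussian fields constrained by a large quadratic form*, arXiv:1404.0242.
5. Ph. Mounaix, P. Collet and J. L. Lebowitz, *Propagation effects on the breakdown of a linear amplifier model*, Commun. Math. Phys. 264 (2006), 741; erratum, 280 (2008), 281; arXiv:math-ph/0505060.
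6. Ph. Mounaix, *Schrödinger equation driven by the square of a Gaussian field: instanton analysis in the large amplification limit*, arXiv:2301.13000. See also arXiv:2402.09986.
7. Ph. Mounaix, *Diffusion effects on a stochastic amplifier driven by the square of a Gaussian field: discontinuous transition to intermittency*, arXiv:2611.34532. See also arXiv:2601.18561.
8. Ph. Mounaix and J. L. Lebowitz, *Note on a diffraction-amplification problem*, arXiv:math-ph/0403018.
9. R. J. Adler, *The Geometry of Random Fields*, Wiley, 1981.
10. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
11. M. Talagrand, *Sur l'intégrabilité des vecteurs gaussiens*, Z. Wahrsch. Verw. Gebiete 68 (1984), 1–8.
12. L. Ahlfors and M. Heins, *Questions of regularity connected with the Phragmén–Lindelöf principle*, Ann. of Math. 50 (1949), 341–346; W. K. Hayman, J. Math. Pures Appl. 35 (1956), 115–126.
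13. E. B. Davies, *Pseudo-spectra, the harmonic oscillator and complex resonances*, Proc. R. Soc. Lond. A 455 (1999), 585–599.
14. P. Constantin and J.-C. Saut, *Local smoothing properties of dispersive equations*, J. Amer. Math. Soc. 1 (1988), 413–439.
15. H. H. Rugh, *Cones and gauges in complex spaces: spectral gaps and complex Perron–Frobenius theory*, Ann. of Math. 171 (2010), 1707–1752.
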